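# A Short Proof and a Correction of the Bounded-Invariant-Set Theorem for Error Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controller that rounds requests from the convex hull of its feasible set by error diffusion. Bernstein, Bouman and Le Boudec state that the minimal invariant set of the accumulated error is bounded under three hypotheses: the hulls are polytopes of uniformly bounded size, they have finitely many face normals, and the bounded Voronoi cells are uniformly bounded. As printed, this fails for an infinite collection of five-point sets in the plane. A fourth condition is needed, on feasible points that lie on the boundary of the hull without being vertices. We prove that, under the three hypotheses, this condition is necessary and sufficient. Our result therefore covers every instance in which the printed statement is true. The proof of boundedness is self-contained and takes less than a page. It uses one explicit convex function that never increases along the dynamics.

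**Index Terms.** Error diffusion, convex dynamics, set-invariance, Lyapunov function, Voronoi cell.

## I. Introduction

We consider a local controller whose implementable setpoints at time $n$ form a set $\mathcal S_n\subset\mathbb R^d$, which need not be convex. A central controller sees only a convex hull and requests a setpoint $x_n$ from it. The local controller implements some $y_n\in\mathcal S_n$, and the mismatches add up to the *accumulated error*

$$e_{n+1}=e_n+x_n-y_n. \tag{1}$$

The *greedy*, or *error diffusion*, algorithm picks the $y_n$ that makes $\|e_{n+1}\|$ smallest. In the power-grid application of Bernstein, Bouman and Le Boudec [1], $e_n$ measures the difference between requested and delivered energy.

The main theorem of [1], Theorem 2 there, gives three conditions under which this error is said to stay in a bounded invariant set. In this paper, we determine exactly when that conclusion follows, and we prove it by a short direct argument.

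### A. Related Work

Adler et al. [2] construct bounded convex invariant regions when the feasible set is the vertex set of a polytope. Tresser [3] extends this to changing polytopes with finitely many face normals. Minimal invariant sets are studied by Nowicki and Tresser [4]. The proof in [1] takes the regions of [2], [3] as given and enlarges them to accommodate interior points, so most of its difficulty lies in those two papers. Bernstein and Bouman return to the algorithm in [5]. We have not been able to consult the full text of [5], and our correction refers only to [1].

A second line of work bounds greedy steps along finitely many fixed directions. It includes the perceptron cycling theorem of Block and Levin [6] and three constructions related to ours:

- Amaldi and Hauser [7] use intersections of Euclidean cylinders, whose gauges satisfy a one-step bound (we follow the account in [9]).
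- Czerwiński et al. [8] build a convex absorbing set by recursion over chains of subspaces. The parameter $\delta$ below is the one they use.
- Harks [9] builds an invariant polytope by polarity and by face cuts whose depths are graded by dimension.

The sublevel sets of our function are also intersections of cylinders, with geometrically separated constants. These two ideas belong to the earlier work, with [7] the closest.

### B. Our Contribution

- We give each subspace an *additive* bonus depending on its dimension. Two comparisons then establish the one property that is needed (Lemma 1). This replaces the constructions of [2], [3], with no induction on dimension and no threshold on the size of the region.
- Under the three conditions of [1], we show that the minimal invariant set is bounded if and only if a fourth condition holds. The fourth condition is automatic for finite collections of finite sets, and whenever all feasible boundary points are vertices. It cannot be dropped in general.
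- We obtain the same result for persistent prediction when the feasible sets lie in a common ball.

## II. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\operatorname{ch}$ for the convex hull. Interiors and boundaries are taken in $\mathbb R^d$. For a non-empty compact set $\mathcal S$, the *Voronoi cell* of $c\in\mathcal S$ is

$$V_{\mathcal S}(c)=\{z:\|z-c\|\le\|z-s\|\text{ for all }s\in\mathcal S\}.$$

We let $\operatorname{Vor}_{\mathcal S}(z)$ be a point of $\mathcal S$ closest to $z$, with ties broken by an arbitrary rule.

A unit vector $t$ is *feasible at $c$* if $c+\epsilon t\in\operatorname{ch}\mathcal S$ for some $\epsilon>0$. The *depth* of $V_{\mathcal S}(c)$ is

$$\sup\{\langle t,z-c\rangle:\ z\in V_{\mathcal S}(c),\ t\text{ feasible at }c\},$$

or $0$ if $\mathcal S$ is a single point. It measures how far the cell extends in the directions that enter the hull. An unbounded cell can have finite depth.

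## III. Problem Definition

Let $\mathbb S$ be a collection of non-empty closed sets whose convex hulls are polytopes. For $\mathcal S\in\mathbb S$ and $x\in\operatorname{ch}\mathcal S$, put

$$G_{\mathcal S,x}(e)=e+x-\operatorname{Vor}_{\mathcal S}(e+x),\qquad F_{\mathcal S,x}(z)=z+x-\operatorname{Vor}_{\mathcal S}(z).$$

Under *perfect prediction*, $x_n\in\operatorname{ch}\mathcal S_n$ and $e_{n+1}=G_{\mathcal S_n,x_n}(e_n)$. Under *persistent prediction*, $x_{n+1}\in\operatorname{ch}\mathcal S_n$, and $z_n=e_n+x_n$ satisfies $z_{n+1}=F_{\mathcal S_n,x_{n+1}}(z_n)$.

**Definition 1 (Invariance).** A set is *$G$-invariant* if every map $G_{\mathcal S,x}$ sends it into itself. The *minimal* (convex) $G$-invariant set is the intersection of all (convex) $G$-invariant sets that contain the origin. The same terms apply to $F$.

Our results are unchanged if invariant sets must be closed, or must be invariant for all tie-breaking rules at once.

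The conditions of [1] are the following.

- **(i)** The polytopes $\operatorname{ch}\mathcal S$ have diameter at most some $\Delta<\infty$.
- **(ii)** Their outgoing unit facet normals form a finite set. For a lower-dimensional polytope, normals are taken within its affine hull.
- **(iii)** The bounded Voronoi cells have uniformly bounded diameters.

We add a fourth.

- **(iv)** The cells $V_{\mathcal S}(c)$, where $c$ is a boundary point of $\operatorname{ch}\mathcal S$ but not a vertex, have uniformly bounded depths.

## IV. Main Results

This section states the results. They are proved in Section VII.

### A. Perfect Prediction

Let $T$ be the set of unit vectors parallel to an edge of some $\operatorname{ch}\mathcal S$. By (ii), it is finite. Let $\mathcal W$ be the family of subspaces spanned by subsets of $T$, including $\{0\}$. Fix $\delta\in(0,1]$ such that

$$\operatorname{dist}(t,W)\ge\delta\quad\text{for all }W\in\mathcal W\text{ and }t\in T\setminus W.$$

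**Definition 2 (Potential).** For $R>0$, put $r_k=R(3/\delta)^k$ and

$$\Phi_R(v)=\max_{W\in\mathcal W}\left\{\operatorname{dist}(v,W)^2+r_{\dim W}^2\right\}. \tag{2}$$

This function is convex and continuous, and

$$\|v\|^2\le\Phi_R(v)\le\|v\|^2+r_d^2. \tag{3}$$

Under (i)–(iv), we fix $R>0$ that is at least $\Delta/2$ and at least the depth of the cell of every non-vertex. Such an $R$ exists, because (iii) covers the interior points (Section VII-A) and (iv) covers the others.

**Theorem 1 (Bounded Invariant Set).** *Assume (i)–(iv). For all $\mathcal S\in\mathbb S$, $x\in\operatorname{ch}\mathcal S$ and $e\in\mathbb R^d$, and every tie-breaking rule,*

$$\Phi_R(G_{\mathcal S,x}(e))\le\Phi_R(e).$$

*Hence every sublevel set of $\Phi_R$ is compact, convex and $G$-invariant. Under perfect prediction,*

$$\|e_n\|^2\le\|e_0\|^2+R^2(3/\delta)^{2d}\quad\text{for all }n.$$

The next theorem gives the converse.

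**Theorem 2 (Invariant Sets and Voronoi Cells).** *Let $\mathcal S$ be non-empty and compact. Let $Q\neq\emptyset$ be $G$-invariant with respect to $\mathcal S$ for some tie-breaking rule. Then every Voronoi cell of $\mathcal S$ has depth at most $\sup_{q\in Q}\|q\|$. Moreover, the closure of $Q$ contains $V_{\mathcal S}(c)-c$ whenever this cell is bounded.*

Together, the two theorems give the corrected form of Theorems 2 and 3(ii) of [1].

**Corollary 1.** *Under (i)–(iii), the following are equivalent:*

1. *The minimal $G$-invariant set is bounded.*
2. *The minimal convex $G$-invariant set is bounded.*
3. *Condition (iv) holds.*

### B. Persistent Prediction

The corresponding form of Theorem 4(ii) of [1] is as follows.

**Theorem 3.** *Assume (i)–(iii), and suppose that all sets in $\mathbb S$ lie in the ball of radius $\rho$ about the origin. Then Corollary 1 holds with $F$ in place of $G$. If (iv) holds, then under persistent prediction*

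$$\|z_n\|^2\le\|z_0\|^2+(R+\rho)^2(3/\delta)^{2d},\qquad \|e_{n+1}\|\le\|z_n\|+\rho.$$

Here the size condition of [1] has to be read as containment in a common ball. For the sets $\{a,a+1\}$ with $a=0,1,2,\dots$, the request $x=a+1$ moves $z=a$ to $a+1$, so bounded diameters are not enough.

## V. Examples

### A. Collections That Satisfy the Fourth Condition

**Proposition 1.** *Condition (iv) holds in each of the following cases:*

1. *Every $\mathcal S\in\mathbb S$ consists of vertices and interior points of its hull.*
2. *Every $\mathcal S\in\mathbb S$ is convex.*
3. *$\mathbb S$ is a finite collection of finite sets. In this case (i)–(iii) hold as well.*

*Proof.* In the first case, (iv) is vacuous. In the second, $c$ is the projection of each $z\in V_{\mathcal S}(c)$ onto a convex set, so every depth is $0$.

In the third case there are finitely many cells. Near $c$, the polytope coincides with its cone of feasible directions. Hence a single $\epsilon>0$ satisfies $c+\epsilon t\in\operatorname{ch}\mathcal S$ for all feasible $t$. By (5) below, the depth is at most $\Delta^2/(2\epsilon)$. ∎

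The first case includes the vertex sets of [2], [3]. The second and third include the photovoltaic and heater controllers of [1].

### B. A Counterexample to the Printed Statement

Let $\mathbb S$ consist of the sets

$$\mathcal S^m=\{(0,0),\ (\pm1,0),\ (\pm1,1/m)\},\qquad m=2,4,6,\dots$$

The hulls are rectangles that satisfy (i) and (ii). All five points lie on the boundary, so every Voronoi cell contains an outward ray. Thus (iii) holds vacuously.

Fix $m$, start from $e_0=0$, and always request $x=(0,1/m)$. Suppose that $e_n=(0,n/m)$ and $2n+1<m^2$. The squared distance from $e_n+x$ to the origin is $(n+1)^2/m^2$. Its squared distance to each of the other four points is at least $1+n^2/m^2$, which is larger. So the origin is implemented, and $e_{n+1}=(0,(n+1)/m)$.

After $m^2/2$ steps the error is $(0,m/2)$. The minimal invariant set contains this point for every $m$, so it is unbounded.

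The failure does not depend on the rectangles being thin. The same orbit occurs in $\mathbb R^3$ for the origin together with the vertices of $[-1,1]\times[-1,1/m]\times[0,1]$.

## VI. Discussion

The gap in [1] arises when all feasible boundary points are counted as corner points. The results of [2], [3], which concern vertices, are then applied to these larger sets. Condition (iv) is exactly what the additional points require.

The authors of [1] also conjecture that an invariant set covers each bounded Voronoi cell, translated by its own setpoint. Theorem 2 proves this for every non-empty closed invariant set.

We do not claim that the bound in Theorem 1 is tight. For sharp constants in a specific example, the set iterations of [1], [4] remain the appropriate tool.

## VII. Proofs

### A. Preliminaries

Expanding the squares shows that $z\in V_{\mathcal S}(c)$ if and only if

$$\langle s-c,z-c\rangle\le\tfrac12\|s-c\|^2\quad\text{for all }s\in\mathcal S. \tag{4}$$

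Taking convex combinations, we obtain for such $z$

$$\langle x-c,z-c\rangle\le\tfrac12\Delta^2\quad\text{for all }x\in\operatorname{ch}\mathcal S. \tag{5}$$

By (5), the cell of an interior point is bounded, so (iii) applies to it. Its depth is at most its diameter.

We use two elementary facts about polytopes. First, an edge is parallel to the line that lies in the span of the polytope's facet normals and is orthogonal to the normals of the facets containing that edge. So (ii) makes $T$ finite. Second, if a vertex does not maximize a linear function over a polytope, then the function strictly increases along some edge leaving that vertex. This is the optimality test of the simplex method [10, Lemma 3.6].

### B. Proofs for the Case of Perfect Prediction

#### 1) Proof of Boundedness

**Lemma 1.** *Let $R>0$. For every $v\in\mathbb R^d$ there is $u\in\mathbb R^d$ such that:*

- *(a) $\Phi_R(v+h)\ge\Phi_R(v)+2\langle u,h\rangle$ for all $h\in\mathbb R^d$;*
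- *(b) if $t\in T$ and $\langle t,u\rangle>0$, then $\langle t,v\rangle>R$.*

*Proof.* Let $W$ attain the maximum in (2), and let $k=\dim W$. Write $v=u+w$ with $u\perp W$ and $w\in W$, so that $\Phi_R(v)=\|u\|^2+r_k^2$. The convex function $\operatorname{dist}(\cdot,W)^2$ has gradient $2u$ at $v$, which gives (a).

For (b), we compare $W$ with two other subspaces. Comparison with $\{0\}$ gives $\|u\|^2+r_k^2\ge\|v\|^2$, that is, $\|w\|\le r_k$.

Now let $\langle t,u\rangle>0$. Then $t\notin W$, so $W'=W+\mathbb Rt\in\mathcal W$ has dimension $k+1$. By Pythagoras,

$$\operatorname{dist}(v,W')^2=\|u\|^2-\frac{\langle t,u\rangle^2}{\operatorname{dist}(t,W)^2}.$$

Comparison with $W'$ therefore gives

$$\langle t,u\rangle^2\ge\delta^2(r_{k+1}^2-r_k^2)=(9-\delta^2)r_k^2>4r_k^2.$$

Hence $\langle t,v\rangle\ge\langle t,u\rangle-\|w\|>r_k\ge R$. ∎

**Lemma 2.** *Assume (i)–(iv), with $R$ as in Section IV-A. Let $\mathcal S\in\mathbb S$, $c\in\mathcal S$ and $z\in V_{\mathcal S}(c)$. If $c$ does not maximize $\langle u,\cdot\rangle$ over $\operatorname{ch}\mathcal S$, then some $t\in T$ satisfies $\langle t,u\rangle>0$ and $\langle t,z-c\rangle\le R$.*

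*Proof.* Write $c$ as a convex combination of vertices with positive weights. One of these vertices, say $a$ with weight $\lambda$, is not a maximizer. Choose an edge $[a,b]$ with $\langle u,b-a\rangle>0$, and put $t=(b-a)/\|b-a\|$.

If $c$ is a vertex, then $c=a$, and (4) with $s=b$ gives $\langle t,z-c\rangle\le\Delta/2\le R$. Otherwise, note that $c+\lambda(b-a)\in\operatorname{ch}\mathcal S$. So $t$ is feasible at $c$, and $\langle t,z-c\rangle$ is at most the depth of the cell, hence at most $R$. ∎

*Proof of Theorem 1.* Let $z=e+x$, let $c\in\mathcal S$ be any closest point to $z$, and let $v=z-c$ be the new error. Take $u$ from Lemma 1 at $v$. Then $c$ maximizes $\langle u,\cdot\rangle$ over $\operatorname{ch}\mathcal S$, since otherwise Lemma 2 would contradict Lemma 1(b). As $e=v+(c-x)$, Lemma 1(a) gives

$$\Phi_R(e)\ge\Phi_R(v)+2\langle u,c-x\rangle\ge\Phi_R(v).$$

The remaining assertions follow from (3) and the convexity of $\Phi_R$. ∎

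**Remark 1.** The same two comparisons also give the main bound of [8]. Let $T=-T$ be any finite set of unit vectors. Take $R>1$, and use the radii $r_0=0$ and $r_k=R(2/\delta)^{k-1}$ for $k\ge1$.

Suppose that $\langle t,u\rangle>0$. If $k=0$, then $w=0$ and $\operatorname{dist}(t,W)=1$, so $\langle t,v\rangle\ge R$. If $k\ge1$, then $|\langle t,w\rangle|\le\sqrt{1-\delta^2}\,r_k$, so

$$\langle t,v\rangle\ge\left(\sqrt{4-\delta^2}-\sqrt{1-\delta^2}\right)r_k\ge R.$$

A greedy step $v=e+\alpha t$, with $0<\alpha\le1$ and $\langle t,e\rangle\le0$, has $\langle t,v\rangle<R$. Hence $\langle t,u\rangle\le0$, and the step does not increase the potential. Letting $R\downarrow1$ bounds all such walks from the origin by $(2/\delta)^{d-1}$, which is [8, Theorem 2].

#### 2) Proof of Necessity

*Proof of Theorem 2.* Let $P=\operatorname{ch}\mathcal S$, and let $\bar Q$ be the closure of $Q$. Suppose first that $c$ is the only closest point of $\mathcal S$ to $z$.

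Let $w$ be a point of the closed set $\bar Q+P$ nearest to $z$. Choose $w_j\in Q+P$ tending to $w$. By invariance, $w_j-\operatorname{Vor}_{\mathcal S}(w_j)\in Q$. Passing to a subsequence, we obtain $y\in\mathcal S$ with $w\in V_{\mathcal S}(y)$ and $q:=w-y\in\bar Q$.

The convex set $q+P$ contains $w$ and lies in $\bar Q+P$, so $w$ is also its nearest point to $z$. Thus $\nu:=z-w$ satisfies

$$\langle\nu,x-y\rangle\le0\quad\text{for all }x\in P. \tag{6}$$

By (4) and (6), adding a non-negative multiple of $\nu$ to a point of $V_{\mathcal S}(y)$ keeps it in that cell. In particular, $z\in V_{\mathcal S}(y)$. Hence $y=c$ and

$$z-c=q+\nu.$$

If $t$ is feasible at $c$, then $\langle t,\nu\rangle\le0$ by (6), so $\langle t,z-c\rangle\le\|q\|$. If the cell is bounded, it contains no ray, so $\nu=0$ and $z-c\in\bar Q$.

For a general $z\in V_{\mathcal S}(c)$ and $0\le\theta<1$, the point $c+\theta(z-c)$ satisfies (4) strictly for all $s\ne c$. So $c$ is its only closest point. Apply the above to this point and let $\theta\to1$. ∎

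*Proof of Corollary 1.* Theorem 1 shows that 3 implies 2. Statement 2 implies 1 by inclusion. Theorem 2, applied to each $\mathcal S\in\mathbb S$, shows that 1 implies 3. ∎

### C. Proofs for the Case of Persistent Prediction

*Proof of Theorem 3.* Assume (iv). Let $z\in V_{\mathcal S}(c)$, $x\in\operatorname{ch}\mathcal S$ and $v=z+x-c$. Take $u$ from Lemma 1 at $v$, with $R+\rho$ in place of $R$. If $c$ did not maximize $\langle u,\cdot\rangle$ over $\operatorname{ch}\mathcal S$, Lemma 2 would give $t\in T$ with $\langle t,u\rangle>0$ and

$$\langle t,v\rangle=\langle t,z-c\rangle+\langle t,x\rangle\le R+\rho.$$

This contradicts Lemma 1(b). Since $z=v+(c-x)$, Lemma 1(a) now gives $\Phi_{R+\rho}(v)\le\Phi_{R+\rho}(z)$.

The sublevel sets of $\Phi_{R+\rho}$ are thus compact, convex and $F$-invariant, so both minimal sets are bounded. The two estimates follow from (3) and from $e_{n+1}=z_n-y_n$.

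Conversely, let $D$ be a non-empty bounded $F$-invariant set. For $\mathcal S\in\mathbb S$, put $Q=\{z-\operatorname{Vor}_{\mathcal S}(z):z\in D\}$. Then $Q+\operatorname{ch}\mathcal S\subseteq D$, so $Q$ is $G$-invariant with respect to $\mathcal S$. By Theorem 2, every cell of $\mathcal S$ has depth at most $\rho+\sup_{z\in D}\|z\|$. This bound does not depend on $\mathcal S$, so (iv) holds. ∎
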